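# Designing Unimodular Codes Against a Random Subspace: Easy Below Half Rank, Glassy Just Above It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unimodular quadratic programming (UQP) is the NP-hard problem of maximizing a Hermitian form over vectors with $n$ unit-modulus entries. We study it when the matrix is a diagonal matrix minus a positive semidefinite interference matrix whose range lies in a uniformly random $k$-dimensional subspace. The problem changes character at $k=n/2$.

If $k\le n/2-C\sqrt{n\ln n}$, then with high probability every local optimum is global, simultaneously for all interference matrices on the subspace. After diagonal loading, the power method-like iterations of Soltanalian and Stoica converge to a global optimum from almost every start. A safeguarded version reaches accuracy $\zeta$ from every start in $O(n^{3.5}\ln(n/\zeta))$ iterations.

If $2k\approx(1+\epsilon)n$ with $\epsilon>0$ small and fixed, and the interference matrix is the projector onto the subspace, then with high probability there are exponentially many non-global local optima. Stable algorithms, including normalized polynomials of degree $o(n)$, cannot approach an optimal code.

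Without any randomness, we also solve UQP to accuracy $\zeta$, in time polynomial in the input length and $\ln(1/\zeta)$, for rational matrices given as a diagonal plus a Hermitian matrix of fixed rank.

**Index Terms:** unimodular codes, quadratic programming, local optima, phase transition, overlap gap.

## I. Introduction

Transmitters that operate at constant power can control only the phases of a code. Many of the resulting design problems take the form
$$\text{UQP:}\qquad \max_{s\in\Omega^n}\ s^HRs, \tag{1}$$
where $R$ is Hermitian and $\Omega$ is the unit circle. Soltanalian and Stoica [1] gave numerical evidence that structured instances of this NP-hard problem are often easy. They also introduced the power method-like iterations
$$s^{(t+1)}=e^{j\arg(Rs^{(t)})} \tag{2}$$
as a local method. Their Theorem 2 observes that a unimodular vector in a repeated dominant eigenspace is optimal. They left open when such a vector can be found, and when local optimization solves (1).

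We address these questions for matrices
$$R=\Lambda-T,\qquad \Lambda\text{ real diagonal},\quad \operatorname{range}(T)\subseteq\mathcal U,\quad \dim\mathcal U=k. \tag{3}$$
Since $s^H\Lambda s=\operatorname{tr}\Lambda$ on $\Omega^n$, solving (1) means minimizing $s^HTs$. We call $\mathcal U\subseteq\mathbb C^n$ the interference subspace.

### A. Motivating Applications

- *Code design against $k$ interferers.* Let the disturbance covariance be $M=\eta I+\sum_{l=1}^k\eta_lp_lp_l^H$, and let $p\in\Omega^n$ be the target steering vector. The signal-to-noise ratio is proportional to $s^HRs$ with $R=\mathrm{Diag}(p)^HM^{-1}\mathrm{Diag}(p)$ [1]. This has the form (3) with $\Lambda=\eta^{-1}I$ and $T\succeq0$. As the powers $\eta_l$ grow, $\eta T$ tends to a projector.
- *Phase-only nulling.* An array that suppresses its radiation toward $k$ receivers minimizes $\|As\|^2$, where $A\in\mathbb C^{k\times n}$ is the channel matrix.
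- *Detection from $k$ observations.* Maximum likelihood detection of unimodular symbols has the form (3) once a reference phase is added as a variable [1].

In the first two examples, $\mathcal U$ is uniformly distributed when the signatures or channels are independent isotropic Gaussian vectors. This is the setting of our main results. Deterministic Doppler steering vectors and the detection problem are covered by our fixed-rank result.

### B. Related Work

For $R\succeq0$, semidefinite relaxation achieves the ratio $\pi/4$ [2], [3], and any better constant is NP-hard [4]. Guarantees for faster heuristics appear in [5]. Global convergence of (2) and the absence of spurious optima are known in phase synchronization, where $R$ contains a strong planted rank-one signal [6], [7]. For generic costs, spurious optima disappear when each scalar variable is replaced by a vector of dimension of order $\sqrt n$ [8]. Here there is no planted signal, and the variables remain scalar phases.

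A count of equations suggests that $n$ phases can satisfy about $n/2$ complex linear constraints. In a related nulling model, Jiang and Yu [9] observed numerically that alternating projection succeeds close to this count, and proved local convergence. Our subject is the global landscape and the cost of optimization on both sides of the count.

For finite alphabets, positive semidefinite forms of fixed rank can be maximized in polynomial time [10]; see [11], [12] for recent treatments. As noted in [1], the enumeration in [10] does not extend to continuous phases.

Several of our tools come from other problems:

- Controlling a Hessian at all points at once, through very small deviation probabilities, is an idea of Subag [13]. It was applied to random equations in [14].
- Incompressible vectors are used as in [15].
- The overlap-gap method for low-degree algorithms is from [16]. The argument that drives the success probability to zero is due to Huang and Sellke [17].
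- Strengthening a second moment bound by concentration goes back to Frieze [18].

### C. Contributions of this Work

To the best of our knowledge, the following results are new. In the first three, $\mathcal U$ is uniformly random.

- For $k\le n/2-C\sqrt{n\ln n}$, with high probability no matrix (3) with $T\succeq0$ has a spurious local optimum (Theorem 1). The matrix $T$ may be chosen after $\mathcal U$, with any condition number.
- In the same regime, (2) with diagonal loading converges to a global optimum from almost every start (Theorem 2). Adding an eigenvector step gives a polynomial iteration bound, logarithmic in the accuracy (Theorem 3).
- The constant $1/2$ is sharp. For ratios $k/n$ fixed slightly above $1/2$ and $T$ the projector onto $\mathcal U$, there are exponentially many spurious local optima with high probability (Theorem 4), and stable algorithms fail (Theorem 5).
- For fixed $k$, every rational instance given in the form (3) can be solved to any accuracy in polynomial time, even if $T$ is indefinite (Theorem 6).

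### D. Organization of the Paper

Section II collects properties of local optima. Sections III and IV treat the landscape and the algorithms below half rank. Section V treats ranks just above one half, and Section VI treats fixed rank. Section VII concludes. The probabilistic proofs are in the Appendix.

*Notation:* $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ denote the conjugate, the transpose and the conjugate transpose. The product $\odot$ and the exponential $e^{j\theta}$ act entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The restriction of $x$ to an index set $S$ is $x_S$. The letters $c$ and $C$ denote positive constants that may change between occurrences. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Some Properties of Local Optima

### A. Optimality Conditions

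Let $F(s)=s^HTs$. At a given $s\in\Omega^n$, define $d,g\in\mathbb R^n$ by
$$s^*\odot(Ts)=d+jg. \tag{4}$$
Taylor expansion in the phases gives
$$F(s\odot e^{j\theta})=F(s)+2g^T\theta+\theta^TH\theta+O(\|\theta\|^3),$$
where $H$ is the real symmetric matrix with
$$\theta^TH\theta=(s\odot\theta)^HT(s\odot\theta)-\sum_id_i\theta_i^2. \tag{5}$$
A local maximum of (1) therefore satisfies $g=0$ and $H\succeq0$.

The real subspace
$$W(s)=\{\theta\in\mathbb R^n:\ s\odot\theta\perp\mathcal U\}$$
has codimension at most $2k$. The first term of (5) vanishes on it, so
$$\theta^TH\theta=-\sum_id_i\theta_i^2\quad\text{for }\theta\in W(s),\qquad\text{and}\qquad \sum_id_i=F(s). \tag{6}$$
Thus, at a local optimum with $F(s)>0$, a diagonal matrix of positive trace must be negative semidefinite on $W(s)$. We will show that a random $\mathcal U$ rules this out once $n-2k$ is moderately large.

### B. The Random Model

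In Sections III–V, $A\in\mathbb C^{k\times n}$ has independent entries whose real and imaginary parts are independent $N(0,1/(2n))$ variables. We set $\mathcal U=\operatorname{range}(A^H)$, which is uniformly distributed, and let $Q$ be the orthogonal projector onto $\mathcal U$.

We write $J(s)$ for the real $2k\times n$ matrix of the map $\theta\mapsto A(s\odot\theta)$. Then $W(s)=\ker J(s)$. For fixed $s$, the entries of $J(s)$ are independent $N(0,1/(2n))$ variables.

## III. The Landscape Below Half Rank

We say that $\mathcal U$ has *property* (P) if the following holds.

> Let $s\in\Omega^n$ and $0\ne z\in\mathcal U$, and write $s^*\odot z=d+jg$. If $\|g\|\le\|z\|/100$ and $\sum_id_i\ge0$, then some unit vector $\theta\in W(s)$ satisfies $\sum_id_i\theta_i^2\ge\|z\|/n$.

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ and $n_0$ such that, if $n\ge n_0$ and*
$$1\le k\le n/2-C_0\sqrt{n\ln n}, \tag{7}$$
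*then $\mathcal U$ has property (P) with probability at least $1-e^{-c_0n}$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Let $n\ge n_0$ and assume (7). With probability at least $1-e^{-c_0n}$, the following holds simultaneously for all matrices (3) with $T\succeq0$. Every local maximum of (1) is global and has value $\operatorname{tr}\Lambda$. At every other critical point, $H$ has a negative eigenvalue.*

*Proof:* Assume (P). Let $s$ be a critical point with $F(s)>0$. Then $z=Ts$ is a nonzero vector of $\mathcal U$, $g=0$, and $\sum_id_i>0$ by (6). Property (P) and (6) give a vector $\theta$ with $\theta^TH\theta<0$.

Hence every local minimum of $F$ has value zero. Since $F\ge0$, it is a global minimum. ∎

Taking $T=Q$ and using compactness shows that $\mathcal U^\perp$ contains a unimodular vector. This one code is optimal for all the matrices in the theorem.

## IV. Global Optimization by Power Method-Like Iterations

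### A. The Unmodified Iterations

Adding a multiple of $I$ to $R$ does not change the optimizers. We may therefore load the diagonal so that
$$R_{ii}>\sum_{l\ne i}|R_{il}|\qquad\text{for all }i. \tag{8}$$

**Theorem 2.** *Suppose that $\mathcal U$ has property (P), and that $R$ satisfies (3) and (8) with $T\succeq0$. For almost every $s^{(0)}\in\Omega^n$, the sequence (2) converges to a global maximizer of (1).*

*Proof:* By (8), $R\succ0$ and no entry of $Rs$ vanishes on $\Omega^n$. The map $\Phi(s)=e^{j\arg(Rs)}$ is thus real analytic. Write $s^+=\Phi(s)$. Since $s^+$ maximizes $\Re(x^HRs)$ over $x\in\Omega^n$,
$$(s^+)^HRs^+-s^HRs\ge\lambda_{\min}(R)\|s^+-s\|^2 .$$

Let $\varphi(x)=-x^HRx$ on $\Omega^n$, and $\varphi=+\infty$ elsewhere. The vector $Rs$ is normal to $\Omega^n$ at $s^+$, so $-2R(s^+-s)$ is a subgradient of $\varphi$ at $s^+$.

We now use [19, Theorem 2.9]. For a semialgebraic function that is continuous on its compact domain, it states that a sequence converges under two conditions: each step lowers the function by a fixed multiple of the squared step length, and each new point has a subgradient bounded by a fixed multiple of the step length. Both hold here. So every orbit converges, and its limit is a fixed point of $\Phi$.

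At a fixed point, $Rs=b\odot s$ with $b>0$, so $s$ is critical. Put $K=\Re(\mathrm{Diag}(s)^HR\,\mathrm{Diag}(s))\succ0$. Then $H=\mathrm{Diag}(b)-K$, and the derivative of $\Phi$ in phase coordinates is $\mathrm{Diag}(b)^{-1}K$. This derivative is invertible. If $s$ is not optimal, then $H$ has a negative eigenvalue by the proof of Theorem 1, so the derivative has an eigenvalue greater than one.

The rest follows the argument of [20]. The Jacobian determinant of $\Phi$ is analytic and not identically zero, so $\Phi$ is a local diffeomorphism outside a null set. Preimages of null sets are therefore null.

By the center-stable manifold theorem, each non-optimal fixed point has a neighborhood in which the points whose orbits never leave lie on a manifold of dimension less than $n$. Countably many of these neighborhoods cover all such fixed points. Any start that converges to a non-optimal point belongs to an iterated preimage of one of the corresponding manifolds. These starts form a null set. ∎

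### B. A Polynomial Iteration Bound

The algorithm in Table I applies (2) to $I-Q$ when the gradient is large relative to the residual. Otherwise it moves along a direction of negative curvature.

**Table I. Safeguarded power method-like iterations**

| Step | Operation |
|---|---|
| 0 | Choose any $s\in\Omega^n$. |
| 1 | Set $z=Qs$ and $\rho=\lVert z\rVert$. Stop if $\rho=0$. Form $d,g,H$ from (4)–(5) with $T=Q$. |
| 2 | If $\lVert g\rVert>\rho/100$, replace $s$ by $e^{j\arg(s-z)}$, with $\arg0=0$, and go to Step 1. |
| 3 | Let $\theta$ be a unit eigenvector for the least eigenvalue of $H$, signed so that $g^T\theta\le0$. Replace $s$ by $s\odot e^{jt\theta}$ with $t=\min(1,\sqrt\rho)/(4n)$, and go to Step 1. |

**Theorem 3.** *Suppose that $\mathcal U$ has property (P) and $n\ge7$. From every start, the iterates of Table I converge to a unimodular vector in $\mathcal U^\perp$. For $0<\zeta<1$, after $\lceil32n^{3.5}\ln(n/\zeta)\rceil$ iterations,*
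$$s^HRs\ge\max_{x\in\Omega^n}x^HRx-\zeta\|T\|$$
*for every matrix (3) with $T\succeq0$.*

*Proof:* Let $f(s)=\|Qs\|^2=\rho^2\le n$. We show that each iteration lowers $f$ by at least $f/(32n^{3.5})$.

Consider Step 2, and put $y=s-z$. Since $y\perp\mathcal U$, the new point satisfies $f(s^+)\le\|s^+-y\|^2$, whereas $f(s)=\|s-y\|^2$. Also $|y_i|^2=(1-d_i)^2+g_i^2\le n$. Consequently
$$f(s)-f(s^+)\ge2\sum_i\big(|y_i|-(1-d_i)\big)\ge\frac{\|g\|^2}{\sqrt n}\ge\frac{f(s)}{10^4\sqrt n},$$
which suffices for $n\ge7$.

In Step 3, property (P) and (6) give $\theta^TH\theta\le-\rho/n$. By (5),
$$\|Q(s\odot\theta)\|^2\le\sum_id_i\theta_i^2\le\rho .$$
Write $s^+=s+jt\,s\odot\theta+r$. Then $\|r\|\le t^2/2$, and $r$ differs from $-\tfrac12t^2s\odot\theta\odot\theta$ by at most $t^3/6$ in norm. Expanding $\|Qs^+\|^2$ gives
$$f(s^+)\le f(s)+2tg^T\theta+t^2\Big(\theta^TH\theta+\frac{\rho t}{3}+t\sqrt\rho+\frac{t^2}{4}\Big)\le f(s)-\frac{t^2\rho}{2n}.$$
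The decrease is at least $\rho\min(1,\rho)/(32n^3)\ge f(s)/(32n^{3.5})$.

Thus $f$ decays geometrically. Each step has length at most $\max(2\rho,\sqrt\rho)$, so the iterates converge. The last assertion follows from $s^HTs\le\|T\|f(s)$. ∎

## V. The Landscape Just Above Half Rank

We now take $R=I-Q$ and $k=\lfloor(1+\epsilon)n/2\rfloor$. A code is measured by its *leakage*
$$L(s)=\|Qs\|^2/n=1-s^HRs/n,$$
the fraction of its energy that falls in the interference subspace. Let
$$\mathcal S_x=\{s\in\Omega^n:\ L(s)\le e^{-x/\epsilon}\}.$$

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, the following hold with high probability.*

1. *The optimal leakage lies between $e^{-0.9/\epsilon}$ and $e^{-0.8/\epsilon}$.*
2. *Problem (1) has at least $e^{n/7}$ local maxima, distinct modulo a global phase, whose leakage exceeds $e^{-0.6/\epsilon}$.*

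*Proof:* See Appendix B. ∎

Very deep nulls therefore still exist. However, they are accompanied by exponentially many local optima whose leakage is larger by a factor of at least $e^{0.2/\epsilon}$.

This geometry also obstructs a broad class of algorithms. Call $A$ and $A'$ *$\varrho$-correlated* if $A'=\varrho A+\sqrt{1-\varrho^2}\,A''$, where $A''$ is an independent copy of $A$. A measurable map $\mathcal A:\mathbb C^{k\times n}\to\mathbb C^n$ is *$\kappa$-stable* if
$$\mathbb E\|\mathcal A(A)-\mathcal A(A')\|^2\le\kappa(1-\varrho)n\qquad\text{for all }\varrho\in[0,1].$$
Two examples are the following.

- Maps that are $O(\sqrt n)$-Lipschitz with respect to the spectral norm are $O(1)$-stable.
- Polynomial maps of degree $m$ in the real and imaginary parts of $A$, normalized by $\mathbb E\|\mathcal A(A)\|^2=O(n)$, are $O(m)$-stable. This follows from the Hermite expansion and $1-\varrho^m\le m(1-\varrho)$.

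**Theorem 5.** *There is an absolute constant $\omega>0$ with the following property. For fixed $\epsilon\in(0,\epsilon_0)$ and every sequence of $\kappa$-stable maps with $\kappa=o(n)$,*
$$\Pr\{\operatorname{dist}(\mathcal A(A),\mathcal S_{0.45})\le\omega\sqrt n\}\to0 .$$

*Proof:* See Appendix C. ∎

## VI. Arbitrary Instances of Fixed Rank

Equation (6) also gives a worst-case result. It covers a fixed number of discrete clutter scatterers, as in Case 3 of [1], and the fixed-rank matrices considered there.

**Theorem 6.** *Fix $k$. Let $R=\Lambda-A^H\Gamma A$, where $A\in\mathbb C^{k\times n}$ is arbitrary, $\Gamma$ is Hermitian, and all entries have rational real and imaginary parts. Given $\Lambda,A,\Gamma$ and a rational $\zeta\in(0,1)$, a deterministic algorithm finds $s\in\Omega^n$ whose objective value is within $\zeta$ of the optimum. Its running time is polynomial in the input length and $\ln(1/\zeta)$.*

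For binary codes the same task is NP-hard already when $k=1$, because minimizing $(a^Ts)^2$ over $s\in\{\pm1\}^n$ solves the partition problem.

*Proof:* We minimize $F(s)=(As)^H\Gamma(As)$, after two preparations.

First append the row $(1,0,\dots,0)$ to $A$ and a large diagonal entry to $\Gamma$. This adds a constant to $F$, and we may arrange that $F\ge1$. We still denote the number of rows by $k$. We may assume $n>3k$, since otherwise the number of variables is fixed and the algorithm quoted below applies directly.

Next replace $A$ by $A+tV$, where $V_{li}=i^{l-1}$. Each $k\times k$ minor is a nonzero polynomial in $t$ of degree $k$. By testing $k\binom nk+1$ small rational values, we find a $t$ for which all these minors are nonzero and $F$ changes by at most $\zeta/4$ on $\Omega^n$. Choose a rational $\mu>0$ such that $\sqrt k\mu$ is at most the least singular value of each $k\times k$ submatrix. All these numbers have polynomial bit length.

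Let $s$ minimize the modified $F$. Since $F(s)>0$, the unit vector $u=-\Gamma As/\|\Gamma As\|$ is defined. Put $z=A^Hu$. The condition $g=0$ says that $z$ is a positive multiple of $-d\odot s$.

At most $2k$ of the $d_i$ are positive. Otherwise $W(s)$ would contain a nonzero vector supported on those indices, and (6) would contradict $H\succeq0$. By the choice of $\mu$, fewer than $k$ indices have $|z_i|<\mu$. Hence there is a set $S$ with $|S|\le3k$ such that
$$|z_i|\ge\mu\quad\text{and}\quad s_i=z_i/|z_i|\qquad\text{for }i\notin S. \tag{9}$$

Enumerate the $O(n^{3k})$ sets $S$. For each, let the unit vector $u$ and the unimodular entries $s_S$ vary subject to the inequalities in (9). Define the remaining entries by the equalities in (9). Every code obtained in this way is feasible, and one is optimal. There are at most $8k$ real variables.

It remains to remove the square roots in (9). We use piecewise Taylor approximation, as is done for electrostatic potentials in [21]. Polynomially many intervals $[2^a,2^{a+1}]$ cover $[\mu^2,\|A\|_F^2]$. On each, the Taylor series of $x^{-1/2}$ about the midpoint converges geometrically with ratio $1/3$. So, once we know which interval contains each $|z_i|^2$, we can approximate $F$ within $\zeta/16$ by a rational polynomial of polynomial degree and bit length.

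In a fixed number of variables, all realizable sign patterns of a family of rational polynomials can be listed in polynomial time, each with an algebraic sample point [22, Ch. 13]. Apply this to the constraints and to the polynomials $|z_i|^2-2^a$. On each feasible pattern, bisection with the same algorithm minimizes the approximating polynomial within $\zeta/16$.

Take the best result. Round its entries to rational points of $\Omega$, changing $F$ by at most $\zeta/16$. The total error is less than $\zeta$. ∎

## VII. Concluding Remarks

The main findings are as follows.

- For a uniformly random interference subspace, local optimization solves UQP globally, with high probability, up to rank $n/2-C\sqrt{n\ln n}$. A safeguarded form of (2) does so in polynomially many iterations.
- At fixed rank ratios slightly above $1/2$, the projector instance has exponentially many spurious optima, and stable algorithms cannot approach its best codes.
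- For fixed rank, all rational instances given as a diagonal plus a low-rank term are solvable to any accuracy in polynomial time.

Several questions remain open. Theorem 2 gives no convergence rate for the unmodified iterations. Theorem 5 concerns stable algorithms, and does not exclude all polynomial-time methods. We have not determined the exact width of the transition, or the behavior for $k/n$ far above $1/2$. Finally, our random model does not cover a linear number of Doppler steering vectors.

## Appendix

We use the following standard facts [23], [24].

- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$.
- A standard Gaussian vector is within distance $t$ of a given closed set of measure at least $1/2$ with probability at least $1-e^{-t^2/2}$.
- The least singular value of a real standard Gaussian $N\times m$ matrix, $N\ge m$, has mean at least $\sqrt N-\sqrt m$.
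- If $k/n\to\alpha\in(0,1)$, the extreme singular values of $A$ and their means tend to $1\pm\sqrt\alpha$.
- The Marchenko–Pastur law of ratio one has logarithmic moment $-1$.

### A. Proof of Lemma 1

Put $w=n-2k$, and take $n$ large. There is an absolute constant $\beta\in(0,1)$ such that, with probability at least $1-e^{-cn}$,
$$\|A\|\le2,\qquad \|(A^Hu)_{S^c}\|\ge\tfrac14\quad\text{whenever }\|u\|=1,\ |S|\le\beta n. \tag{10}$$
By monotonicity it suffices to check this for $k=\lfloor n/2\rfloor$. For each $S$, the relevant least singular value has mean at least $\sqrt{1-\beta}-\sqrt{1/2}-o(1)>0.28$ when $\beta$ is small. Concentration and a union bound over $S$ then give (10).

Call $d\in\mathbb R^n$ *admissible* if
$$\|d\|\le2,\qquad \sum_id_i\ge-1,\qquad \|d_{S^c}\|\ge\tfrac15\quad\text{for all }|S|\le\beta n .$$

**Lemma 2.** *There are absolute constants $c_1>0$ and $w_0$ with the following property. Let $d$ be admissible, let $D=\mathrm{Diag}(d)$, and let $\mathcal K\subseteq\mathbb R^n$ be a uniformly random subspace of dimension at least $w\ge w_0$. With probability at least $1-e^{-c_1w^2}$, $\mathcal K$ contains a subspace of dimension at least $c_1w$ on which $\theta^TD\theta\ge4\|\theta\|^2/n$.*

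*Proof:* Outside its $\lfloor\beta n\rfloor$ largest entries in modulus, $d$ satisfies $d_i^2\le4/(\beta n)$, and these squares sum to at least $1/25$. Entries with $d_i^2<1/(50n)$ contribute at most $1/50$. Hence at least $\beta n/200$ entries have $d_i^2\ge1/(50n)$.

Let $v=\lfloor\beta w/800\rfloor$. We can realize $\mathcal K$ so that it contains the range of a standard Gaussian matrix $G=[G_1\ G_2]$, whose blocks have $v$ and $4v$ columns. Put
$$M(G)=G^TDG,\qquad M_0=M(G)-(\operatorname{tr}D)I .$$

*A typical $G$.* Restricting $G_1$ to the rows found above shows that $G_1^TD^2G_1\succeq cI$, with probability tending to one as $w\to\infty$. Given $G_1$, the off-diagonal block $G_1^TDG_2$ is distributed as $(G_1^TD^2G_1)^{1/2}$ times a $v\times4v$ standard Gaussian matrix. Its $v$ singular values are therefore at least $c\sqrt v$, again with probability tending to one. In that case $\|M_0\|_*\ge cv^{3/2}$.

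Direct calculation gives
$$\mathbb E(\operatorname{tr}M_0)^2=10v\|d\|^2,\quad \mathbb E\|M_0\|_F^2=5v(5v+1)\|d\|^2,\quad \mathbb E\|DG\|_F^2=5v\|d\|^2 .$$
By Markov's inequality, there is a closed set $\mathcal G$ of Gaussian measure at least $1/2$ on which $\|M_0\|_*\ge cv^{3/2}$ and
$$|\operatorname{tr}M_0|\le C\sqrt v,\quad \|M_0\|_F\le Cv,\quad \|DG\|_F\le C\sqrt v,\quad \|G\|_F^2\le Cnv .$$

On $\mathcal G$, the positive eigenvalues of $M_0$ sum to at least $cv^{3/2}/3$. Those below $c\sqrt v/30$ contribute at most half of this bound. By Cauchy–Schwarz, the remaining ones number at least a constant times $v$. Since $M(G)\succeq M_0-I$, there is an absolute $a>0$ such that, on $\mathcal G$, the matrix $M(G)$ has at least $4av$ eigenvalues that are at least $2a\sqrt v$.

*Nearly every $G$.* Let $\tau\in(0,1)$ be a small absolute constant. With probability at least $1-e^{-\tau^2v^2/2}$, we can write $G=G^\circ+E$ with $G^\circ\in\mathcal G$ and $\|E\|_F\le\tau v$.

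Split $D=D'+D''$, where $D'$ holds the $\lfloor av\rfloor$ largest entries in modulus. Then $\|D''\|\le2/\sqrt{av}$, and
$$M(G)=M(G^\circ)+E^TD'E+N,\qquad \|N\|_*\le2C\tau v^{3/2}+\frac{2\tau^2v^2}{\sqrt{av}}\le a^2v^{3/2}$$
for sufficiently small $\tau$. Also $\|G\|_F^2\le C'nv$.

Each of the three conditions
$$D'Ex=0,\qquad x^TNx\ge-a\sqrt v\|x\|^2,\qquad \|Gx\|^2\le(C'n/a)\|x\|^2$$
therefore holds on a subspace of codimension at most $av$. Intersect these subspaces with the span of the eigenvectors of $M(G^\circ)$ found above. On the intersection, which has dimension at least $av$,
$$(Gx)^TD(Gx)\ge a\sqrt v\|x\|^2\ge\frac{a^2\sqrt v}{C'n}\|Gx\|^2 .$$
For $w\ge w_0$ the last coefficient is at least $4/n$. Since $G$ is almost surely injective, the lemma follows. ∎

*A fixed pair.* Fix $s\in\Omega^n$ and a unit vector $u\in\mathbb C^k$, and write $s^*\odot A^Hu=d+jg$. Complete $u$ to a unitary basis. After the corresponding orthogonal change of rows, $J(s)$ consists of the rows $d^T$ and $-g^T$ and a $(2k-2)\times n$ matrix $B$. The entries of $B$ are independent $N(0,1/(2n))$ variables, independent of $d$ and $g$.

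Let $r=\lfloor c_1w\rfloor-4$. Call $(s,u)$ *good* if both of the following hold.

(a) If $d$ is admissible, then $W(s)$ contains a subspace $X$ of dimension at least $r+2$ on which $\theta^TD\theta\ge4\|\theta\|^2/n$.

(b) Fewer than $r$ of the singular values of $B$ are below $n^{-3}$.

Apply Lemma 2 to $\ker B$, and then impose the two conditions $d^T\theta=g^T\theta=0$. This shows that (a) fails with probability at most $e^{-c_1w^2}$.

If (b) fails, then $\|B^Ty\|\le n^{-3}\|y\|$ on an $r$-dimensional subspace. Take a basis matrix of that subspace, and let $S$ index an $r\times r$ minor of largest modulus. By Cramer's rule, there is a basis that restricts to the identity on $S$ and has all entries of modulus at most one. Each row of $B$ indexed by $S$ is then within distance $n^{-5/2}$ of the span of the rows outside $S$.

That span has codimension at least $w$. Condition on it, and consider $w$ orthonormal coordinates perpendicular to it for each of the $r$ rows. These $rw$ variables are independent, and each has modulus at most $n^{-5/2}$ with probability at most $1/n$. A union bound over $S$ shows that (b) fails with probability at most $n^{r-rw}$.

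Thus a fixed pair is good with probability at least $1-2e^{-cw^2}$.

*All pairs.* Take an $n^{-5}$-net of $\Omega^n$ in the maximum norm and an $n^{-5}$-net of the unit sphere of $\mathbb C^k$. They can be chosen to give at most $e^{11n\ln n}$ pairs. If $C_0$ is large enough in (7), all these pairs are good with probability at least $1-e^{-n}$. Assume this and (10).

Let $(s',z')$ satisfy the hypotheses of (P), with $s'^*\odot z'=d'+jg'$. Scale so that $z'=A^Hu'$ with $\|u'\|=1$. Then $\|z'\|\le2$ and $\|g'\|\le1/50$. Let $(s,u)$ be a nearest pair of the net. We have $\|d-d'\|\le4n^{-5}$, so (10) implies that $d$ is admissible.

Also $\|J(s')-J(s)\|\le2n^{-5}$. By (b) and interlacing, at most $r+1$ of the $2k$ singular values of $J(s')$ are below $n^{-3}/2$. Choose a unit vector $\theta\in X$ orthogonal to their right singular vectors.

Since $\|J(s')\theta\|\le2n^{-5}$, the vector $\theta$ is within $4n^{-2}$ of its projection $\theta'$ onto $W(s')$. Therefore
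$$\sum_id_i'\theta_i'^2\ge\frac4n-4n^{-5}-16n^{-2}\ge\frac2n\ge\frac{\|z'\|}{n}.$$
As $\|\theta'\|\le1$, normalizing $\theta'$ proves (P). ∎

### B. Proof of Theorem 4

Let $\nu$ be the uniform probability measure on $\Omega^n$. Define the *overlap* $q(s,s')=|s^Hs'|/n$, and put
$$\ell=\ln(2\pi/e)=0.8378\ldots$$

Parameters are chosen in the following order: a small absolute constant $\xi$; constants $b,q_0,\dots,q_3$ that depend on $\xi$; and then $\epsilon_0$. Finally $n\to\infty$ with $\epsilon\in(0,\epsilon_0)$ fixed. The constants implied by $O(\xi)$ are absolute, while $c$ and the terms $o(n)$ may depend on $\epsilon$.

With probability at least $1-e^{-cn}$, all singular values of $A$ lie in $[1/4,2]$, so
$$\|Qs\|/4\le\|As\|\le2\|Qs\|. \tag{11}$$

Put $\mathcal Z_\Delta=\{s\in\Omega^n:\|As\|\le\Delta\sqrt n\}$ and $p_\Delta=(n\Delta^2)^k/k!$. For fixed $s$, the vector $As$ is standard complex Gaussian. Bounding its density gives
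$$e^{-n\Delta^2}p_\Delta\le\mathbb E\,\nu(\mathcal Z_\Delta)\le p_\Delta. \tag{12}$$
For $\varrho$-correlated matrices and fixed codes with overlap $q$, bounding the joint density gives
$$\Pr\{s\in\mathcal Z_\Delta(A),\ s'\in\mathcal Z_\Delta(A')\}\le p_\Delta^2(1-\varrho^2q^2)^{-k}. \tag{13}$$

We always take $\Delta$ to be a multiple of $e^{-x/(2\epsilon)}$, where $x\in[0.45,0.9]$ and the multiplier depends only on $\xi$. For small $\epsilon_0$, Stirling's formula then gives
$$\Delta^\epsilon=e^{-x/2+O(\xi)},\qquad p_\Delta=(2e\Delta^2)^{n/2}e^{-nx/2+O(\xi)n}. \tag{14}$$

**Lemma 3.** *There is a continuous, strictly increasing function $h$ on $[0,1)$ with $h(q)\sim q^2/2$ as $q\to0$ and $\lim_{q\to1}h(q)\ge\ell/2$. Uniformly on compact subsets of $[0,1)$,*
$$\nu\{s':q(s,s')\ge q\}\le(1-q^2)^{n/2}e^{-nh(q)+o(n)} .$$

*Proof:* Let $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\phi}d\phi$ and $\Psi(q)=\max_{t\ge0}\{tq-\ln I_0(t)\}$. Chernoff's inequality, applied in $n$ equally spaced directions of the plane, bounds the measure by $e^{-n\Psi(q)+o(n)}$. Set $h(q)=\Psi(q)+\frac12\ln(1-q^2)$.

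The function $m=I_0'/I_0$ satisfies $m'=1-m/t-m^2$ by Bessel's equation. Also $m'>0$, because $m'$ is a variance. At $q=m(t)$ we therefore have
$$h'(q)=t-\frac{q}{1-q^2}>0 .$$
The behavior at zero follows from $m(t)\sim t/2$. For the limit at one, take $t=1/(2(1-q))$ and use $I_0(t)\sim e^t/\sqrt{2\pi t}$. ∎

Choose $q_0<q_1<q_2<q_3<1$ so that
$$h(q_0)\ge\ell/2-\xi,\qquad 1-q_0^2\le\tfrac1{10},\qquad 1-q_3^2\ge e^{-\xi}(1-q_0^2). \tag{15}$$

The next lemma converts the existence of one good code into a lower bound on volume.

**Lemma 4.** *Fix $x\in[0.45,0.9]$. Set $\tau=e^{-x/(2\epsilon)}/\xi$ and $\Delta=(1+4\xi)\tau$. For a suitable $b=b(\xi)\in(0,1)$, let*
$$\mathcal N(s)=\{s\odot e^{j\theta}:\|\theta\|\le\tau\sqrt{2n/b}\}.$$
*With probability at least $1-e^{-cn}$, every $s\in\mathcal S_x$ satisfies*
$$\nu(\mathcal N(s)\cap\mathcal Z_\Delta)\ge p_\Delta\,e^{-n(\ell-x)/2-O(\xi)n}.$$

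*Proof:* By the Marchenko–Pastur law, we can choose $b$ and then $\epsilon_0$ so that, for fixed $s$ and large $n$,
$$\mathbb E\ln\det(J(s)^TJ(s)+bI)\le-n\ln(2e)+\xi n .$$
This log determinant is a $\sqrt{n/b}$-Lipschitz function of $J(s)$ in the Frobenius norm. It therefore exceeds its mean by $\xi n$ with probability at most $e^{-b\xi^2n^2}$.

Take a union bound over a $1/n$-net of $\Omega^n$ in the maximum norm, and use $\|J(s)-J(s')\|_F\le\|A\|\|s-s'\|$. With probability at least $1-e^{-cn}$, we obtain $\|A\|\le2$ and
$$\det(J(s)^TJ(s)+bI)\le(2e)^{-n}e^{3\xi n}\qquad\text{for all }s. \tag{16}$$

Now fix such an $A$ and a code $s\in\mathcal S_x$. Let $\theta$ be centered Gaussian with covariance $\Sigma=\tau^2(J(s)^TJ(s)+bI)^{-1}$, and consider
$$\Theta=\{\theta:\ \|\theta\|_\infty\le\xi\sqrt b,\ \ |\theta^T\Sigma^{-1}\theta-n|\le\xi n\}.$$

Šidák's inequality [25] states that the centered Gaussian measure of a symmetric coordinate box is at least the product of its marginal probabilities. With Chebyshev's inequality, the first condition thus has probability at least $(1-\tau^2/(\xi b)^2)^n$. For small $\epsilon_0$ this is at least $e^{-\xi^2n/16}$. The second condition fails with probability at most $2e^{-\xi^2n/8}$. Hence $\Pr(\Theta)\ge e^{-\xi n}$ for large $n$.

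By (16), the density of $\theta$ on $\Theta$ is at most $(4\pi e^2\tau^2)^{-n/2}e^{O(\xi)n}$. The map $\theta\mapsto s\odot e^{j\theta}$ is injective on $\Theta$. Dividing the volume by $(2\pi)^n$, we find that its image has $\nu$-measure at least $(e^2\tau^2/\pi)^{n/2}e^{-O(\xi)n}$. By (14), this is the required bound.

Finally, for $\theta\in\Theta$ we have $\|\theta\|\le\tau\sqrt{2n/b}$ and
$$\|A(s\odot e^{j\theta})\|\le\|As\|+\|J(s)\theta\|+\|\theta\|_\infty\|\theta\|\le\big(2\xi+\sqrt{1+\xi}+\sqrt2\,\xi\big)\tau\sqrt n\le\Delta\sqrt n .$$
So the image lies in $\mathcal N(s)\cap\mathcal Z_\Delta$. ∎

**Lemma 5.** *Let $A$ and $A'$ be $\varrho$-correlated, with $\varrho\in[0,1]$. With probability at least $1-e^{-cn}$, no $s\in\mathcal S_{0.45}(A)$ and $s'\in\mathcal S_{0.45}(A')$ have overlap in $[q_1,q_2]$. If $\varrho\le1/2$, the same holds for $[q_1,1]$. The constant $c$ does not depend on $\varrho$.*

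*Proof:* Apply Lemma 4 to both matrices with $x=0.45$. For small $\epsilon_0$, a pair with overlap in $[q_1,q_2]$ produces a subset of $\mathcal Z_\Delta(A)\times\mathcal Z_\Delta(A')$ on which the overlap lies in $[q_0,q_3]$. Its measure is at least $p_\Delta^2e^{-n(\ell-x)-O(\xi)n}$.

By (13), (15) and Lemma 3, the expected measure of all such pairs is at most
$$p_\Delta^2(1-q_3^2)^{-k}(1-q_0^2)^{n/2}e^{-nh(q_0)+o(n)}\le p_\Delta^2e^{-n\ell/2+O(\xi)n}.$$
Markov's inequality bounds the probability by $e^{n(\ell/2-0.45+O(\xi))}$, which is exponentially small.

If $\varrho\le1/2$, the factor $(1-q_3^2)^{-k}$ can be replaced by $(4/3)^k$ for all overlaps in $[q_0,1]$. Since $1-q_0^2\le1/10$, the same bound follows. ∎

**Lemma 6.** *Fix $x\in[0.45,0.8]$. With high probability, $\mathcal S_x$ contains at least $e^{n(\ell-x)/2-O(\xi)n}$ codes with pairwise overlaps at most $q_0$.*

*Proof:* Take $\Delta=e^{-x/(2\epsilon)}/20$ and $Z=\nu(\mathcal Z_\Delta)$. Let $Y$ be the measure of the pairs in $\mathcal Z_\Delta\times\mathcal Z_\Delta$ with overlap above $q_0$.

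Since $p_\Delta\ge\Delta^{2k}$, the bounds (12) and (13) show that a pair with overlap $q$ lies in $\mathcal Z_\Delta\times\mathcal Z_\Delta$ with probability at most
$$p_\Delta^2\max(1-q^2,\Delta^2)^{-k}.$$
Divide $[0,q_0]$ and $[q_0,\sqrt{1-\Delta^2}]$ into $n$ equal intervals each, and treat $[\sqrt{1-\Delta^2},1]$ as one more interval. By Lemma 3, an interval with left endpoint $q$ contributes at most
$$p_\Delta^2\exp\Big(-nh(q)-\tfrac{\epsilon n}{2}\ln(1-q^2)+o(n)\Big)$$
to $\mathbb EZ^2$.

On $(0,q_0]$, the ratio of $h(q)$ to $-\ln(1-q^2)$ is bounded below by a positive constant. For small $\epsilon_0$, this range therefore contributes at most $p_\Delta^2e^{o(n)}$. On the remaining range, (14) and (15) give
$$\mathbb EY\le p_\Delta^2e^{-n(\ell-x)/2+O(\xi)n}\le p_\Delta^2 .$$

By the Paley–Zygmund inequality and (12), $Z\ge\mathbb EZ/2$ with probability at least $e^{-2n\Delta^2-o(n)}$. Also $Y\le e^{\xi n}\mathbb EY$ except with probability $e^{-\xi n}$. Since $\Delta^2$ is much smaller than $\xi$, both events hold with probability at least $e^{-4n\Delta^2}$.

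On their intersection, $Y/Z^2\le1/(2N)$ for a deterministic integer $N=e^{n(\ell-x)/2-O(\xi)n}$. Sample $2N$ codes independently and uniformly from $\mathcal Z_\Delta$. The expected number of pairs with overlap above $q_0$ is at most $N$. For some sample, deleting one code from each such pair leaves at least $N$ codes.

Let $X(A)$ be the minimum of $\max_i\|As_i\|$ over all families of $N$ codes with pairwise overlaps at most $q_0$. We have shown that
$$\Pr\{X\le\Delta\sqrt n\}\ge e^{-4n\Delta^2}.$$
The function $X$ is $\sqrt n$-Lipschitz in the Frobenius norm, so each of its tails at distance $t$ from the mean is at most $e^{-t^2}$. It follows that $\mathbb EX\le3\Delta\sqrt n$, and hence that $X\le5\Delta\sqrt n$ with high probability. By (11), the corresponding codes lie in $\mathcal S_x$. ∎

We now prove the theorem. Lemma 6 with $x=0.8<\ell$ shows that $\mathcal S_{0.8}$ is nonempty with high probability. Lemma 4, (12) and Markov's inequality give
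$$\Pr\{\mathcal S_{0.9}\ne\emptyset\}\le e^{-cn}+e^{n(\ell-0.9)/2+O(\xi)n}\to0 .$$
This proves the first part.

For the second part, apply Lemma 5 with $\varrho=1$. On a connected component of $\mathcal S_{0.5}$, the overlap with a fixed member is continuous, takes the value one, and avoids $[q_1,q_2]$. It therefore stays above $q_2$. By Lemma 6, $\mathcal S_{0.5}$ has at least $e^{0.16n}$ components with high probability.

Next apply Lemma 4 with $x=0.6$. For small $\epsilon_0$ and $s\in\mathcal S_{0.6}$, the connected set $\mathcal N(s)$ lies in $\mathcal S_{0.5}$, because $\sqrt L$ is $n^{-1/2}$-Lipschitz. Points in different components thus have disjoint sets $\mathcal N(s)$. By (12) and Markov's inequality, with high probability at most $e^{0.13n}$ components meet $\mathcal S_{0.6}$.

At least $e^{n/7}$ components remain. The set $\mathcal S_{0.5}$ is compact and semialgebraic, so its components are compact and finite in number. A minimizer of $L$ on one of them is a local minimizer on $\Omega^n$, since $L$ is larger outside $\mathcal S_{0.5}$. On the remaining components its leakage exceeds $e^{-0.6/\epsilon}$. Each component is invariant under a global phase, so these minimizers are distinct modulo that phase. ∎

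### C. Proof of Theorem 5

We follow the argument of [17]. Put $\omega=(q_2-q_1)/3$, and call the event in the theorem a success. Suppose that its probability is at least $p>0$ along a subsequence. We may assume $\kappa\ge1$. Set $\eta=\omega^2p^2/(2\kappa)$.

Let $A_0,A_1,\dots$ be the stationary Gaussian Markov chain in which consecutive matrices are $(1-\eta)$-correlated. Let $P_N$ be the probability that $\mathcal A$ succeeds on all of $A_0,\dots,A_N$ and that its consecutive outputs differ by at most $\omega\sqrt n$.

The matrices $A_0$ and $A_1$ are independent and identically distributed given a common Gaussian component. By Jensen's inequality, both are successes with probability at least $p^2$. Stability and Markov's inequality then give
$$P_1\ge p^2-\kappa\eta/\omega^2=p^2/2 .$$

Conditioned on $A_N$, the two halves of a path of length $2N$ are independent. By reversibility they have the same conditional law, so $P_{2N}\ge P_N^2$.

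Let $N$ be the least power of two that is at least $1/\eta$. Then $N=o(n)$, and
$$P_N\ge(p^2/2)^N=e^{-o(n)} .$$
The conclusions of Lemma 5 hold for all pairs $(A_0,A_i)$ with $i\le N$, except with probability at most $(N+1)e^{-cn}$. For large $n$, some path therefore has both properties.

On this path, choose $s_i\in\mathcal S_{0.45}(A_i)$ within $\omega\sqrt n$ of $\mathcal A(A_i)$. The overlap $q(s_0,s_i)$ starts at one and changes by at most $3\omega=q_2-q_1$ per step. It ends below $q_1$, because the correlation of $A_0$ and $A_N$ is $(1-\eta)^N<1/2$. It must therefore take a value in $[q_1,q_2]$, contradicting Lemma 5. ∎
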